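# A short proof of the invariance principle for empirical processes indexed by smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Stute's invariance principle for the empirical process of an i.i.d. real sample, indexed by continuously differentiable functions which are uniformly bounded together with their derivatives. The process is expanded over dyadic intervals. Under Stute's tail conditions this series converges absolutely in the mean, uniformly in the sample size, so the theorem follows from the finite-dimensional central limit theorem. The same proof covers the bounded Lipschitz ball under the weaker condition of Giné and Zinn, that the square roots of the masses of the unit intervals be summable.

*AMS Subj. Class.:* 60F17, 60F05, 62E20

*Keywords:* empirical process, invariance principle, dyadic expansion, bounded Lipschitz metric

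## 0. Introduction

Consider independent real random variables $\xi_1,\xi_2,\dots$ with common law $\mu$ and distribution function $F$. Write $\mu_n$ for the empirical measure of the first $n$ of them and, for bounded measurable $f$, set

$$\alpha_n(f):=n^{1/2}\Big(\int f\,d\mu_n-\int f\,d\mu\Big).$$

Finitely many of these variables are jointly asymptotically normal, with mean zero and covariance

$$\operatorname{cov}(G(f),G(g))=\int fg\,d\mu-\int f\,d\mu\int g\,d\mu. \tag{0.1}$$

Stute [12, Theorem 1.1] proved convergence of the whole process $\{\alpha_n(f):f\in\mathcal F\}$ for certain classes $\mathcal F$ of smooth functions, under regularity and tail conditions on $F$. His proof uses the quantile transformation, integration by parts, Donsker's theorem, a maximal inequality for weighted empirical processes and exponential bounds for binomial tails.

Later, Giné and Zinn [8] showed that the invariance principle holds for the full bounded Lipschitz ball if and only if

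$$\Lambda:=\sum_{j\in\mathbb Z}\mu\big([j,j+1)\big)^{1/2}<\infty. \tag{0.2}$$

Extensions to Hölder classes are due to Arcones [1] and van der Vaart [13, 14]. The method of [13] combines entropy estimates with the bracketing central limit theorem, and that of [14] assembles Donsker classes over a partition of the sample space.

The shortest route to Stute's theorem that we know from existing results is to integrate by parts and invoke the central limit theorem in $L^1(\mathbb R)$ for the empirical distribution function. That theorem holds if and only if $\int\sqrt{F(1-F)}\,du<\infty$; see Jain [9] and del Barrio, Giné and Matrán [2, Theorem 2.1]. The work is then done by another infinite-dimensional limit theorem. One can instead use the integrability of $\sqrt{F(1-F)}$ to bound the modulus of continuity of $\alpha_n$. This still calls for compactness of the index class, the Arzelà–Ascoli criterion for tightness and Prokhorov's theorem.

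The proof below needs none of these tools. It rests on a telescoping sum and the Cauchy–Schwarz inequality, and its only probabilistic limit theorem is the central limit theorem in $\mathbb R^k$. The limit process is obtained as a uniformly convergent series, so the continuity of its paths needs no separate argument.

Both ideas in the proof have been used before. The dyadic expansion and its Cauchy–Schwarz estimate are those of Kloeckner [10, Section 2], who applies them on the unit cube to bound the mean Wasserstein distance between $\mu_n$ and $\mu$. Such multiscale bounds go back to Dudley [4]; see also Fournier and Guillin [7]. Truncating a series is the classical way to prove the central limit theorem on a countable sample space (the Borisov–Durst theorem [5, Section 7.3]) and for classes spanned by a sequence of functions [15, Section 2.13]. Our contribution is to combine the two into a complete proof of the invariance principle. The limit theorems themselves are not claimed as new.

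Section 1 contains the entire proof. Sections 2 and 3 recover the two applications of [12] under (0.2).

## 1. The invariance principle

Let $\mathcal F$ be a nonempty class of real functions on $\mathbb R$ such that

(i) every $f\in\mathcal F$ is continuously differentiable;

(ii) for some finite $C$, we have $|f|\le C$ and $|f'|\le C$ for every $f\in\mathcal F$.

After rescaling we take $C=1$. As in [12], the class carries the metric

$$d(f,g):=\sum_{m\ge1}2^{-m}\Big(\sup_{[-m,m]}|f-g|+\sup_{[-m,m]}|f'-g'|\Big).$$

All we use about $d$ is that each evaluation $f\mapsto f(x)$ is continuous. Let $C(\mathcal F)$ be the Banach space of bounded continuous real functions on $\mathcal F$, with supremum norm $\|\cdot\|$.

A continuous function $h:(0,1)\to(0,\infty)$ is called a *weight function* if it is nondecreasing near $0$ and nonincreasing near $1$.

**Theorem 1.1.** *Let $\mathcal F$ satisfy* (i) *and* (ii). *Suppose there are a weight function $h$ and a constant $0<K<\infty$ with*

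$$\int_{\{u:\,0<F(u)<1\}}h(F(u))\,du<\infty \tag{1.1}$$

*and*

$$\int_0^1\frac1{s(1-s)}\exp\Big\{-\frac{K h^2(s)}{s(1-s)}\Big\}\,ds<\infty. \tag{1.2}$$

*Then there is a centered Gaussian process $G$ on $\mathcal F$, with covariance* (0.1) *and bounded $d$-continuous paths, such that*

$$\alpha_n\to G\quad\text{in distribution in } C(\mathcal F). \tag{1.3}$$

We first compare this with the statement in [12]. There $F$ is also required to have a density with certain positivity and continuity properties. Moreover, the derivatives $f'$ are assumed equicontinuous on compact sets, and $\mathcal F$ is replaced by its closure, which is then compact. That closure still satisfies (i) and (ii), so Theorem 1.1 contains the original statement.

Conditions (1.1) and (1.2) enter only through the following lemma.

**Lemma 1.2.** *If a weight function $h$ satisfies* (1.1) *and* (1.2), *then $\Lambda<\infty$.*

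**Proof.** Let $t\le\frac12$ be so small that $h$ is nondecreasing on $(0,t]$, and suppose that $h(t)\le\sqrt t$. For $s\in[t/2,t]$ we have $h^2(s)\le t$ and $t/4\le s(1-s)\le t$. Hence $[t/2,t]$ contributes at least $\frac12e^{-4K}$ to the integral (1.2). As the integral is finite, this cannot happen for arbitrarily small $t$. Thus $h(t)>\sqrt t$ near $0$ and, by symmetry, $h(t)>\sqrt{1-t}$ near $1$.

Now $\mu([j,j+1))\le F(u)$ for $u\ge j+1$. For all sufficiently negative $j$, the $j$th term of $\Lambda$ is therefore either zero or at most $\int_{j+1}^{j+2}h(F(u))\,du$. Likewise $\mu([j,j+1))\le1-F(u)$ for $u<j$, so for all sufficiently large $j$ the term is either zero or at most $\int_{j-1}^{j}h(F(u))\,du$. These bounds are summable by (1.1). □

Let $\mathcal D$ be the countable family of dyadic intervals $[j2^{-k},(j+1)2^{-k})$, where $j\in\mathbb Z$ and $k=0,1,2,\dots$. Write $|I|$ for the length of $I$. The next lemma is a version for the whole line of the decomposition in [10, Section 2].

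**Lemma 1.3.** *There are $c_I\in C(\mathcal F)$, $I\in\mathcal D$, with $\|c_I\|\le|I|$ and*

$$f(x)=\sum_{I\in\mathcal D}c_I(f)\,1_I(x),\qquad f\in\mathcal F,\ x\in\mathbb R. \tag{1.4}$$

*Moreover,*

$$\sum_{I\in\mathcal D}|I|\,\mu(I)^{1/2}\le(2+\sqrt2)\,\Lambda. \tag{1.5}$$

**Proof.** Let $x_I$ be the left endpoint of $I$. If $|I|=1$, put $c_I(f):=f(x_I)$. Otherwise put

$$c_I(f):=f(x_I)-f(x_{I^*}),$$

where $I^*$ is the dyadic interval of length $2|I|$ containing $I$. Each $c_I$ is continuous on $\mathcal F$. Since every $f\in\mathcal F$ is bounded by $1$ and $1$-Lipschitz, $\|c_I\|\le|I|$. The terms of (1.4) with $|I|\ge2^{-k}$ telescope to $f(2^{-k}\lfloor2^kx\rfloor)$, which tends to $f(x)$.

The interval $[j,j+1)$ splits into $2^k$ dyadic intervals of length $2^{-k}$. By the Cauchy–Schwarz inequality, they contribute at most $2^{-k/2}\mu([j,j+1))^{1/2}$ to the left side of (1.5). Now sum over $j$ and $k$. □

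**Proof of Theorem 1.1.** Write $\alpha_n(I)$ for $\alpha_n(1_I)$. Since $\sum_I|I|\,1_I\equiv2$, we may integrate (1.4) term by term against $\mu_n$ and $\mu$. This gives

$$\alpha_n=\sum_{I\in\mathcal D}\alpha_n(I)\,c_I. \tag{1.6}$$

The series converges absolutely in $C(\mathcal F)$, because $\sum_I|I|\,|\alpha_n(I)|\le4n^{1/2}$.

Let $(Z_I)_{I\in\mathcal D}$ be a centered Gaussian family with the same covariances as $(1_I(\xi_1))_{I\in\mathcal D}$. Both $\alpha_n(I)$ and $Z_I$ have mean zero and variance $\mu(I)(1-\mu(I))$, so

$$E|\alpha_n(I)|\le\mu(I)^{1/2},\qquad E|Z_I|\le\mu(I)^{1/2}. \tag{1.7}$$

By the two lemmas, $E\sum_I|Z_I|\,\|c_I\|<\infty$. Hence

$$G:=\sum_{I\in\mathcal D}Z_I\,c_I \tag{1.8}$$

converges absolutely in $C(\mathcal F)$ almost surely; put $G=0$ on the exceptional set. As limits of finite sums, $\alpha_n$ and $G$ are Borel random elements of the closed linear span of the $c_I$, which is separable.

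On a separable metric space, convergence in distribution is equivalent to convergence of the expectations of all bounded Lipschitz functions [6, Theorem 11.3.3]. So let $\Phi:C(\mathcal F)\to\mathbb R$ be bounded and $1$-Lipschitz. For finite $A\subset\mathcal D$, denote by $\alpha_n^A$ and $G^A$ the sums (1.6) and (1.8) restricted to $I\in A$. By (1.7),

$$|E\Phi(\alpha_n)-E\Phi(G)|\le|E\Phi(\alpha_n^A)-E\Phi(G^A)|+2\sum_{I\notin A}|I|\,\mu(I)^{1/2}.$$

For fixed $A$, the first term on the right tends to $0$, since $(\alpha_n(I))_{I\in A}\to(Z_I)_{I\in A}$ in distribution by the finite-dimensional central limit theorem. The second term does not depend on $n$, and by (1.5) it can be made arbitrarily small by the choice of $A$. This proves (1.3).

In particular, $(G(f_1),\dots,G(f_r))$ is the limit in distribution of $(\alpha_n(f_1),\dots,\alpha_n(f_r))$ for any $f_1,\dots,f_r\in\mathcal F$. It is therefore centered normal with covariance (0.1). □

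## 2. The bounded Lipschitz distance

Let $\mathcal L$ be the class of all $f:\mathbb R\to[-1,1]$ with $|f(x)-f(y)|\le|x-y|$ for all $x,y$. Give $\mathcal L$ the topology of pointwise convergence, and put

$$d_{BL}(\mu_n,\mu):=\sup_{f\in\mathcal L}\Big|\int f\,d\mu_n-\int f\,d\mu\Big|.$$

In [12] this distance requires an additional smoothing argument. The proof above applies to $\mathcal L$ directly and yields the sufficiency half of the theorem of Giné and Zinn [8].

**Corollary 2.1.** *Suppose that $\Lambda<\infty$. Then $\alpha_n$ converges in distribution in $C(\mathcal L)$ to a centered Gaussian process $G$ with covariance* (0.1). *Furthermore, $n^{1/2}d_{BL}(\mu_n,\mu)\to\|G\|$ in distribution, and*

$$E\,d_{BL}(\mu_n,\mu)\le(2+\sqrt2)\,\Lambda\,n^{-1/2},\qquad n\ge1. \tag{2.1}$$

**Proof.** Apart from $\Lambda<\infty$, the proofs of Lemma 1.3 and Theorem 1.1 used only that $\mathcal F\subset\mathcal L$ and that evaluations are continuous. They therefore hold for $\mathcal F=\mathcal L$. The second assertion follows since $n^{1/2}d_{BL}(\mu_n,\mu)=\|\alpha_n\|$. For (2.1), take norms and expectations in (1.6) and apply (1.7) and (1.5). □

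For example, the Pareto law $1-F(x)=x^{-1/\beta}$, $x\ge1$, has $\mu([j,j+1))\sim\beta^{-1}j^{-1-1/\beta}$ as $j\to\infty$. The corollary thus applies exactly when $0<\beta<1$. This is the range given by [8], whereas [12] covers $0<\beta<\frac12$.

## 3. The empirical characteristic function

Let $\varphi_n$ and $\varphi$ be the characteristic functions of $\mu_n$ and $\mu$. Fix a bounded set $T\subset\mathbb R$ and put

$$e_n(t):=n^{1/2}(\varphi_n(t)-\varphi(t)),\qquad t\in T.$$

Choose $M\ge1$ with $T\subset[-M,M]$. The functions $u_t(x):=M^{-1}\cos tx$ and $v_t(x):=M^{-1}\sin tx$ belong to $\mathcal L$ and depend continuously on $t\in T$. Hence

$$H\longmapsto\big(MH(u_t)+iMH(v_t)\big)_{t\in T}$$

is a bounded real-linear map from $C(\mathcal L)$ to the space of bounded continuous complex functions on $T$. It sends $\alpha_n$ to $e_n$.

If $\Lambda<\infty$, and in particular under (1.1) and (1.2), Corollary 2.1 therefore shows that $e_n$ converges in distribution, for the supremum norm on $T$, to a centered complex Gaussian process with continuous paths. For this particular class weaker tail conditions suffice; see Csörgő [3] and Marcus [11].
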